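# A SHORT PROOF OF CONVERGENCE OF RELAXED AVERAGED ALTERNATING REFLECTIONS UNDER LOCAL FIRM NONEXPANSIVENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Luke's convergence theorem for the inexact Relaxed Averaged Alternating Reflections (RAAR) algorithm in a Hilbert space, and correct its statement where necessary. One set is closed and convex, and the other need only admit projections. As in the original, the RAAR mapping is assumed firmly nonexpansive on a closed convex neighborhood of a fixed point, the iterates stay there, and the errors are summable. A single identity for the residual characterizes the fixed points. It also leads to a proof that fixed points interior to the neighborhood project to local best approximation points, provided that the relaxation parameter is at most $1/2$ or the projection is single-valued and continuous there. Examples show that interiority and this proviso cannot be dropped, and that the criteria for strong convergence must refer to fixed points in the neighborhood.

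**Keywords:** best approximation pair, inconsistent feasibility, relaxed averaged alternating reflections, firmly nonexpansive mapping, variational principle.

**AMS subject classifications.** 90C26, 47H09, 49J53, 65K05

## 1. Introduction

The RAAR algorithm was introduced in [9] for feasibility problems whose two sets $A$ and $B$ need not meet. Its convergence theory in Hilbert space was developed in [10]. Theorem 2.7 of that paper treats two convex sets. The main result, Theorem 3.12, treats a convex and a prox-regular set when the RAAR mapping is locally firmly nonexpansive. It asserts weak convergence to a fixed point, gives three criteria for strong convergence, and identifies the limit as a shifted best approximation point.

Most of the work in [10] goes into identifying the fixed points. Lemma 2.1 there bounds a displacement above and below using a minimizing sequence in $B-A$. Lemma 3.8 repeats the argument with hypomonotone normal cones and localized difference sets. Luke and Martins [11, Theorem 3.13 and the accompanying discussion] later pointed out that this lemma is incorrect: a fixed point need not come from a local best approximation point. They give a corrected fixed point formula in Euclidean space. We know of no earlier proof that local firm nonexpansiveness restores the best approximation property.

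Our goal is to prove the theorem without normal cones, prox-regularity or the regularity assumption on difference sets [10, Assumption 3.4]. In Section 2 we replace the fixed point analysis by a two-line identity and obtain [10, Theorem 2.7] as stated. In Section 3 we use the same identity to prove the best approximation property. Our main result is Theorem 3.2.

Theorem 3.12 of [10] cannot be proved word for word, because parts of it are false as printed. We obtain weak convergence, the formula for the limit and the demicompactness criterion under fewer hypotheses than in [10]. The remaining assertions need two changes.

- The other two criteria for strong convergence must refer to fixed points *in the neighborhood* (Example 3.7).
- The best approximation property, depending on how it is read, requires the limit to be interior to the neighborhood or the neighborhood to be small (Examples 3.4 and 3.5). For relaxation parameter $\beta>1/2$ we also assume that $P_B$ is locally single-valued and continuous. In [10, Proposition 3.11 and the proof of Corollary 3.13] this is taken to be automatic. It is not, and without it the projection of the limit need not be a local best approximation point (Example 3.6).

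Several ingredients are classical. Theorem 1.1 is a local form of a result of Combettes [5, Theorem 5.5], and we include its standard proof, which follows Opial [13]. Proposition 3.1 uses Asplund's convex function [1]. It also uses the idea that a minimum survives a homotopy along which no other critical points appear, due to Bobylev [3] and developed by Ioffe and Schwartzman [8]. No theorem of these papers is assumed.

### 1.1. Basic Tools and Results

Throughout, $\mathcal H$ is a real Hilbert space and $A\subset\mathcal H$ is nonempty, closed and convex. The set $B\subset\mathcal H$ is closed, and the set $P_By$ of its nearest points to $y$ is nonempty for every $y$. This is the hypothesis in [10] that the RAAR mapping has full domain. A *local best approximation point* is a local minimizer of $\operatorname{dist}_A$ on $B$.

We write $R_A=2P_A-I$ and $R_B=2P_B-I$, fix $\beta\in\,]0,1[$, and put
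$$t:=\frac{\beta}{1-\beta},\qquad Q:=I-P_A,\qquad S:=I-tQ .$$

A single-valued mapping $T:\mathcal N\to\mathcal H$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. Then $T$ is nonexpansive, its fixed point set is convex if $\mathcal N$ is, and
$$\langle y-Ty,\;Ty-p\rangle\ge0\qquad(y\in\mathcal N,\ p\in\operatorname{Fix}T).\tag{1.1}$$
The mapping $Q$ is monotone and firmly nonexpansive, and is the gradient of $\frac12\operatorname{dist}_A^2$. See [2] for these facts and for basic convex analysis. Since $P_A$ is constant on the segment $[z,P_Az]$,
$$tQ(z-\beta Qz)=\beta Qz .\tag{1.2}$$

We use Ekeland's principle [6]: if $\Phi$ is proper, lower semicontinuous and bounded below, and $\varepsilon>0$, then some $c$ with $\Phi(c)\le\inf\Phi+\varepsilon$ minimizes $\Phi+\varepsilon|\cdot-c|$. If $\Phi=\omega+\psi$ with $\omega$ convex and $\psi$ differentiable, the optimality condition at $c$ gives
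$$y\in\partial\omega(c)\quad\text{with}\quad|y+\nabla\psi(c)|\le\varepsilon .\tag{1.3}$$

**Theorem 1.1** (inexact iterations). *Let $T$ be firmly nonexpansive on a closed convex set $\mathcal N$, with fixed point set $C\ne\varnothing$. Let $\{x_n\}\subset\mathcal N$ and suppose that $e_n:=|x_{n+1}-Tx_n|$ is summable. Then $x_n$ converges weakly to a point of $C$. Convergence is strong in each of the following cases:*

(a) $\liminf\operatorname{dist}_C(x_n)=0$;

(b) $\operatorname{int}C\neq\varnothing$;

(c) *$T$ is demicompact at $0$, that is, every bounded sequence $\{y_n\}$ with $y_n-Ty_n\to0$ has a strong cluster point.*

*Proof.* For $p\in C$,
$$|x_{n+1}-p|\le|x_n-p|+e_n,\tag{1.4}$$
so $|x_n-p|$ converges. By (1.1),
$$|x_n-Tx_n|^2\le d_n:=|x_n-p|^2-|Tx_n-p|^2=|x_n-p|^2-|x_{n+1}-p|^2+O(e_n).$$
Hence $\sum d_n<\infty$ and $x_n-Tx_n\to0$. If a subsequence converges weakly to $x$, then $x\in\mathcal N$, and along it
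$$|x-Tx|^2=\lim\big(|x_n-Tx|^2-|x_n-x|^2\big)=\lim\big(|Tx_n-Tx|^2-|x_n-x|^2\big)\le0 .$$
So $x\in C$. For two weak cluster points $x,x'$, the convergence of $|x_n-x|^2-|x_n-x'|^2$ implies that of $\langle x_n,x-x'\rangle$, which forces $x=x'$. Thus $x_n\rightharpoonup x$.

By (1.4), $|x_n-x|\le2\operatorname{dist}_C(x_n)+\sum_{k\ge n}e_k$. So in case (a), as in case (c), the convergent sequence $|x_n-x|$ has a subsequence tending to $0$. In case (b), let $C$ contain the ball of radius $\delta$ about $p$. Applying (1.1) to all points of this ball gives
$$\delta|x_n-Tx_n|\le\langle x_n-Tx_n,Tx_n-p\rangle\le d_n/2,$$
so $\sum|x_{n+1}-x_n|<\infty$. □

## 2. Convex Analysis

Until Theorem 2.3 only $A$ is assumed convex. The RAAR mapping is $V=\frac\beta2(R_AR_B+I)+(1-\beta)P_B$, with the same projection onto $B$ used in both terms. Since $R_A=I-2Q$,
$$Vy=\{\,b-\beta Q(2b-y)\mid b\in P_By\,\},\qquad 2V-I=(I-2\beta Q)R_B .\tag{2.1}$$
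Note that $I-2\beta Q=(1-\beta)I+\beta R_A$ is nonexpansive.

**Lemma 2.1** (residual and fixed points). *Let $b\in P_By$, and let $r:=y-b+\beta Q(2b-y)$ be the corresponding element of $y-Vy$. Then*
$$|r|^2\le\langle r,\,y-Sb\rangle\qquad\text{and}\qquad|y-Sb|\le(1+t)|r| .\tag{2.2}$$
*In particular $r=0$ if and only if $y=Sb$, and $\operatorname{Fix}V=\{Sf\mid f\in P_BSf\}$.*

*Proof.* With $z=2b-y$ we have $b-r=z-\beta Qz$. By (1.2), $tQ(b-r)=\beta Qz=r-y+b$, that is,
$$y-Sb=r+t\big(Qb-Q(b-r)\big).$$
Now use that $Q$ is monotone and nonexpansive. □

**Algorithm 2.2** (inexact RAAR [10]). *Given $x_0\in\mathcal H$, parameters $\beta_n\in\,]0,1[$ and errors $\epsilon_n,\rho_n\in\mathcal H$, choose $b_n\in P_Bx_n$, put $z_n=2b_n-x_n$, and set*
$$x_{n+1}=\frac{\beta_n}2\big(R_A(z_n+\epsilon_n)+\rho_n+x_n\big)+(1-\beta_n)\Big(b_n+\frac{\epsilon_n}2\Big).$$

As in [10], let $\nu_n:=2|\beta_n-\beta|\,|Qz_n|$ and $M:=\sum_n(|\epsilon_n|+|\rho_n|+\nu_n)$. The recursion says that
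$$2x_{n+1}-x_n=(I-2\beta_nQ)(z_n+\epsilon_n)+\beta_n\rho_n.$$
Since $I-2\beta_nQ$ is nonexpansive, comparison with (2.1) gives
$$2|x_{n+1}-Vx_n|\le|\epsilon_n|+|\rho_n|+\nu_n\tag{2.3}$$
whenever $V$ is single-valued at $x_n$.

**Theorem 2.3** (two convex sets). *Let $B$ be convex, let $g$ be the element of least norm in $\overline{B-A}$, and suppose that $F:=(A+g)\cap B\neq\varnothing$. If $M<\infty$, the iterates of Algorithm 2.2 converge weakly to a point of $F-tg$.*

*Proof.* By (2.1), $V$ is firmly nonexpansive on $\mathcal H$. For $f\in B$, the relation $f=P_BSf$ means that $\langle Qf,b-f\rangle\ge0$ for all $b\in B$. This says that $f$ minimizes the convex function $\operatorname{dist}_A^2$ on $B$, which is equivalent to $Qf=g$, and to $f\in F$. So $\operatorname{Fix}V=F-tg$ by Lemma 2.1. Apply Theorem 1.1 and (2.3). □

## 3. Nonconvex Analysis

### 3.1. Local best approximation points

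If $Vx=\{x\}$, Lemma 2.1 gives
$$x=Sf\quad\text{and}\quad\operatorname{dist}_B(x)=t\operatorname{dist}_A(f)\qquad\text{for every }f\in P_Bx .\tag{3.1}$$
Such an $f$ minimizes $|\cdot-x|^2$ on $B$. We shall deform this objective into $t\operatorname{dist}_A^2$, using (2.2) to exclude other critical points on the way.

**Proposition 3.1** (local minimality). *Let $V$ be firmly nonexpansive on an open ball $D$ centered at $x\in\operatorname{Fix}V$, and let $f\in P_Bx$. Suppose that $\beta\le1/2$, or that $P_B$ is single-valued and continuous on $D$. Then $\operatorname{dist}_A(b)\ge\operatorname{dist}_A(f)$ for all $b\in B$ near $f$, and for all $b\in P_By$ with $y$ near $x$.*

*Proof.* Translate so that $x=0$, and let $\delta$ be the radius of $D$. If $\beta<1/2$, then $I-2\beta Q$ has a Lipschitz inverse, so $P_B$ is single-valued and Lipschitz on $D$ by (2.1). Two cases remain.

*Case 1: $P_B$ is single-valued and continuous on $D$.* It suffices to treat $b$ near $f$. Let $y\in D$, $b=P_By$, $r=y-Vy$ and $\lambda\in[0,1]$. By (1.1), $|r|^2\le\langle r,y\rangle$. A convex combination of this and the first inequality in (2.2) gives $|r|\le|y-\lambda Sb|$. Since $(1-\lambda)y=(y-\lambda Sb)-\lambda(y-Sb)$, the second inequality in (2.2) yields
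$$(1-\lambda)|y|\le(2+t)\,|y-\lambda SP_By|\qquad(y\in D).\tag{3.2}$$

Put $q(c):=\frac12(|c|^2-|f|^2)$, which is nonnegative on $B$. Define a convex function and its conjugate by
$$h(y):=\sup_{b\in B}\{\langle y,b\rangle-q(b)\},\qquad\omega(c):=\sup_{y\in\mathcal H}\{\langle y,c\rangle-h(y)\}.$$
Then $\omega\ge0$ because $h(0)=0$, and $\omega\le q$ on $B$. The first supremum is attained at $P_By$, so $P_By\in\partial h(y)$ and $h(y)\le\langle y,P_By\rangle$. Continuity of $P_B$ has two consequences.

(A) *If $y\in D\cap\partial\omega(c)$, then $c=P_By$.* Indeed $c\in\partial h(y)$, so monotonicity gives $\langle P_B(y+sv)-c,v\rangle\ge0$ for small $s>0$. Take $v=c-P_By$ and let $s\downarrow0$.

(B) *If $\omega(c)\to0$, then $c\to f$.* Indeed, taking $y$ of norm $s<\delta$ in the direction of $c-f$ gives $|c-f|\le\omega(c)/s+\sup_{|y|=s}|P_By-f|$, and the last term tends to $0$ with $s$.

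By (B) and $Sf=0$, there is $\kappa>0$ such that $\omega(c)\le\kappa$ implies $|Sc|\le\delta/2$. Choose $\sigma\in C^1(\mathbb R)$ with $|\sigma|\le\kappa$, $0\le\sigma'\le1$, and $\sigma(s)=s$ near $0$. For $\lambda\in\,]0,1[$ put
$$\chi:=\tfrac t2\big(\operatorname{dist}_A^2-\operatorname{dist}_A^2(f)\big)-q,\qquad\Phi:=\omega+\lambda\,\sigma\circ\chi .$$
Then $\chi(f)=0$, $\nabla\chi=-S$ and $\Phi\ge-\kappa$.

Suppose that $\inf\Phi<0$. By (1.3) there are a minimizing sequence $c_k$ and $y_k\in\partial\omega(c_k)$ with
$$y_k-\lambda_kSc_k\to0,\qquad\lambda_k:=\lambda\sigma'(\chi(c_k))\in[0,\lambda].$$
For large $k$ we have $\Phi(c_k)<0$, so $\omega(c_k)\le\kappa$. Hence $y_k\in D$, and $c_k=P_By_k$ by (A). Now (3.2) gives $y_k\to0$. Therefore $c_k\to f$ and $\liminf\Phi(c_k)\ge0$, a contradiction.

So $\Phi\ge0$. For $b\in B$ so near $f$ that $\sigma(\chi(b))=\chi(b)$, letting $\lambda\uparrow1$ gives $q(b)+\chi(b)\ge0$, which is the claim.

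*Case 2: $\beta=1/2$.* Here $S=P_A$, so $0=P_Af\in A$, and $P_AR_B=2V-I$ is nonexpansive on $D$. Fix $\lambda\in\,]0,1[$ and put $\mu=1/\lambda-1$. For $y\in D\cap\lambda A$ take $c\in P_By$, and set $z=2c-y$ and $y'=\lambda P_Az$. Then $|y'|\le\lambda|y|$ and $y'\in D\cap\lambda A$. The projection inequality $\langle y'-y,z-y'/\lambda\rangle\ge0$ gives
$$|y'-c|^2-|y-c|^2=\langle y'-y,y'-z\rangle\le-\mu\langle y'-y,y'\rangle\le\tfrac\mu2\big(|y|^2-|y'|^2\big).$$
Thus $\operatorname{dist}_B^2+\frac\mu2|\cdot|^2$ does not increase along the iteration $y\mapsto y'$, which converges to $0$. Hence $\operatorname{dist}_B^2(y)+\frac\mu2|y|^2\ge\operatorname{dist}_B^2(0)$.

If $b\in B$ and $P_Ab\in D$, take $y=\lambda P_Ab$ and let $\lambda\uparrow1$ to obtain
$$\operatorname{dist}_A(b)\ge\operatorname{dist}_B(P_Ab)\ge\operatorname{dist}_B(0)=\operatorname{dist}_A(f).$$
This covers both assertions, since $|P_Ab|\le|b-f|$, and $|P_Ab|\le3|y|$ for $b\in P_By$, $y\in D$, by (1.1) and (2.2). □

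### 3.2. Convergence of the RAAR algorithm

**Theorem 3.2** (inexact RAAR algorithm, nonconvex case). *Let $A$ be nonempty, closed and convex, and let $P_B$ have nonempty values. Suppose that $V$ is firmly nonexpansive on a closed convex neighborhood $\mathcal N$ of $\bar x\in\operatorname{Fix}V$, and put $C:=\operatorname{Fix}V\cap\mathcal N$. Let $\{x_n\}\subset\mathcal N$ be generated by Algorithm 2.2 with $M<\infty$.*

(i) *The sequence converges weakly to a point of $C$, and*
$$x=f-\frac\beta{1-\beta}(f-P_Af)\qquad\text{for all }x\in C,\ f\in P_Bx .$$

(ii) *Convergence is strong if $\liminf\operatorname{dist}_C(x_n)=0$, if $\operatorname{int}C\ne\varnothing$, or if $V$ is demicompact at $0$.*

(iii) *Suppose that $\beta\le1/2$, or that $P_B$ is single-valued and continuous on $\operatorname{int}\mathcal N$. If $x\in C\cap\operatorname{int}\mathcal N$, then every $f\in P_Bx$ is a local best approximation point. Moreover, for every sufficiently small neighborhood $U$ of $\bar x$,*
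$$\operatorname{dist}_A(f)=\min_{b\in P_BU}\operatorname{dist}_A(b)\qquad\text{for all }x\in C,\ f\in P_Bx .$$

*Proof.* Parts (i) and (ii) follow from Theorem 1.1, (2.3) and (3.1). Proposition 3.1 gives the first assertion of (iii). It also shows that the minimum in the second equals $\operatorname{dist}_B(\bar x)/t$.

By (3.1) it remains to show that $\operatorname{dist}_B(x)=\operatorname{dist}_B(\bar x)$ for $x\in C$. The segment $[\bar x,x[$ lies in $C\cap\operatorname{int}\mathcal N$. By Proposition 3.1 and (3.1), the restriction of $\operatorname{dist}_B$ to it has a local minimum at every point. On any compact subsegment its maximizers therefore form a nonempty open and closed set. So $\operatorname{dist}_B$ is constant on $[\bar x,x[$, and by continuity on $[\bar x,x]$. □

**Remark 3.3.** Closedness of $\mathcal N$ is part of the definition of firm nonexpansiveness in [10, Section 1.1]. Suppose that $\mathcal N$ contains a ball about $\bar x$ of radius greater than $|x_0-\bar x|+M/2$. By (1.4), (2.3) and induction, the iterates stay within $|x_0-\bar x|+M/2$ of $\bar x$. Their limit is then interior to $\mathcal N$, and $\operatorname{dist}_C$ may be replaced by $\operatorname{dist}_{\operatorname{Fix}V}$ in (ii).

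### 3.3. Necessity of the restrictions

In [10, Theorem 3.12] the limit is said to be $Sf$ for a best approximation point $f$ associated with $P_B\mathcal N$. This may mean a local best approximation point, or a minimizer of $\operatorname{dist}_A$ on $P_B\mathcal N$. Under its proviso, Theorem 3.2(iii) gives both once $\mathcal N$ is shrunk. The first two examples show that neither holds for arbitrary $\mathcal N$.

All four examples satisfy $V(\mathcal N)\subset\mathcal N$ and the hypotheses of [10, Theorem 3.12]. These include prox-regularity of $B$, and of the global and local difference sets at their gap vectors.

**Example 3.4** (a limit on the boundary). In $\mathbb R^2$ let $\beta=1/2$ and $A=\mathbb R\times\{0\}$. Let $B$ consist of the points at distance at least $2$ from the ray $]-\infty,0]\times\{-1\}$. It has a $C^{1,1}$ boundary, and the difference sets are strips or the plane.

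On $\mathcal N=[-2,0]\times[-\frac12,\frac12]$ we have $P_By=(y_1,1)$ and $Vy=(y_1,y_2/2)$. Take $\bar x=(-1,0)$ and $x_n\equiv0$. The points $f\in B$ with $Sf=0$ lie on the vertical axis, and none is a local best approximation point. □

**Example 3.5** (a large neighborhood). In $\mathbb R^2$ let $\beta=2/3$, let $B=\{f,b\}$ with $f=(-4,0)$ and $b=(6,0)$, and let
$$A=\{p\mid-p_1-2p_2\le2,\ \ -p_1+p_2\le2,\ \ 2p_1-3p_2\le6\}.$$
Let $\mathcal N$ be the triangle with vertices $(-1,0)$, $(0,-1)$ and $(1,12)$. For all $y\in\mathcal N$ we have $f\in P_By$ and $P_A(2f-y)=f/2$. Only at $y=(1,12)$ is $b$ also a projection, and there $P_A(2b-y)=b/2$.

Hence $V=\frac23I$ on $\mathcal N$ and $P_B\mathcal N=B$. But $\operatorname{dist}_A(b)=6/\sqrt{13}<2=\operatorname{dist}_A(f)$, and $Sb\neq0$. Each difference set is locally a translate of $-A$ at its gap vector. □

**Example 3.6** (a discontinuous projection). Let $\beta=2/3$ and $\Sigma=\{0\}\cup\{\pm2^j\mid j\in\mathbb Z\}$. Let $\ell$ be the piecewise affine interpolant of $\tau^2$ with nodes $\Sigma$, and put
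$$u(\tau)=1-\tfrac9{16}\tau^2+\tfrac1{16}\ell(\tau),\qquad w(\tau)=1-\tfrac12\tau^2+\inf_{s\in\Sigma}\big\{\tfrac12(\tau-s)^2-\tfrac1{16}|s||\tau-s|\big\}.$$
The function $w$ is an infimum of concave functions, so $A:=\frac12\operatorname{hypo}w$ is convex. The set $B:=\operatorname{epi}u$ is prox-regular because $u+\frac9{16}\tau^2$ is convex. Both graphs pass through $b_s=(s,1-s^2/2)$ for $s\in\Sigma$, and $(s+\theta,1)$ is normal to $A$ at $b_s/2$ whenever $|\theta|\le|s|/16$. Since $u\ge1-\tau^2/2$, we have $P_B0=\{b_0\}$.

Let $y$ be near $0$. Between nodes near $0$, the second derivative of $|(\tau,u(\tau))-y|^2$ is close to $-1/4$. So every projection of $y$ is some $b_s$, with $s\to0$ as $y\to0$. Comparing $b_s$ with $b_0$ and $b_{2s}$ gives
$$y_2s^2+\tfrac14s^4\le2sy_1\le3y_2s^2+\tfrac{15}4s^4 .$$
Thus $y_1=o(s)$ if $s\ne0$, while $s=0$ is possible only if $y_1=0$. It follows that $\frac32b_s-y$ is normal to $A$ at $b_s/2$. Hence $P_A(2b_s-y)=b_s/2$, and $V=\frac23I$ on a ball $\mathcal N$ about $0$.

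Nevertheless $b_0$ is not a local best approximation point. At $\tau=3s/2$ with $s=2^j$,
$$u(\tau)=1-\tfrac12\tau^2+\tfrac1{64}s^2,\qquad w(\tau)\ge1-\tfrac12\tau^2+\tfrac1{16}s^2 .$$
For small $s$ this gives
$$\operatorname{dist}_A^2(\tau,u(\tau))\le\tfrac14-\tfrac1{64}s^2+O(s^4)<\operatorname{dist}_A^2(b_0).$$

Finally we check the difference sets. Since $w\le1-\frac49\tau^2$, the sets $A$ and $B$ are disjoint and $u(\tau+p)-\frac12w(2\tau)$ is coercive in $\tau$. No local best approximation pair involves $b_0$ or $b_0/2$. Near its gap vector, each difference set is therefore the epigraph of a continuous function with finitely many quadratic pieces. A disc touches this graph from below at the gap vector, so any kink there is convex, and the set is prox-regular there. □

**Example 3.7** (fixed points outside the neighborhood). By Hundal's example [7, 12], there are a closed hyperplane $L\ni0$ in $\ell^2$, a closed convex cone $K$ lying on one side of $L$, and $\xi_0\in L$ such that $\xi_n=(P_LP_K)^n\xi_0$ converges to $0$ weakly but not strongly. We use the known fact that RAAR with $\beta=1/2$ reduces to alternating projections on a subspace (see [4, Section 2.2]).

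Let $\mathcal H=\ell^2\times\mathbb R$ and $\beta=1/2$. Let $A$ be the half-space bounded by $L\times\mathbb R$ on the side opposite to $K$. Put
$$\eta_n=|P_K\xi_n-\xi_{n+1}|+2^{-n},\qquad p_n=(P_K\xi_n,-\eta_n).$$
Since $|P_K\xi_n-\xi_{n+1}|^2\le|\xi_n|^2-|\xi_{n+1}|^2$, we have $\eta_n\to0$, and $\{p_n\}$ has no strong cluster point. Choose an infinite set $\Lambda$ of indices along which the $p_n$ are uniformly separated.

Fix $\varrho>1+|\xi_0|$. Let $B$ be the union of $K\times[0,\infty[$, the points $p_n$ with $n\in\Lambda$, and a closed ball in $\operatorname{int}A$ at distance more than $2\varrho$ from $0$. Then $B$ is closed and convex near each of its points, and it admits projections because $\eta_n\to0$. The difference sets are half-spaces or $\mathcal H$.

On $\mathcal N=\{(\xi,s)\mid s\ge0,\ |\xi|^2+s^2\le\varrho^2\}$, which is a neighborhood of the fixed point $(0,1)$, we have $P_B=P_{K\times[0,\infty[}$. So $V$ is firmly nonexpansive there. The exact iterates $x_n=(\xi_n,0)$ do not converge strongly. Yet $\operatorname{Fix}V$ contains the ball. By Lemma 2.1 it also contains $P_Ap_n=(\xi_{n+1},-\eta_n)$ for large $n\in\Lambda$, so $\liminf\operatorname{dist}_{\operatorname{Fix}V}(x_n)=0$. □

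## 4. Conclusion and Open Problems

Once the RAAR mapping is locally firmly nonexpansive, convergence and the form of the limit follow from the convexity of $A$, through the identity of Lemma 2.1. The same identity yields local minimality at interior fixed points when $\beta\le1/2$ or $P_B$ is single-valued and continuous.

Example 3.6 shows that this proviso is needed for the first assertion of Theorem 3.2(iii). We have not determined whether it is needed for the second. Nor have we addressed the question raised in [10] of verifying local firm nonexpansiveness in phase retrieval.
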